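# A Characterization of Pareto Learnability in Multi-Task Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has small Pareto regret if no hypothesis beats it substantially on all $m$ objectives at once. We determine when this is achievable for an arbitrary class of $m$-task predictors. Outputs lie in $[0,1]^m$, the instance space is countable, losses are convex and Lipschitz, and the learner may predict each task separately. Online learnability is equivalent to finiteness of a *joint Littlestone dimension* at every scale, and PAC learnability to finiteness of a *joint VC dimension* at every scale. The characterization extends to every continuous, monotone, positively homogeneous criterion on regret vectors.

A class can be Pareto learnable although no task and no linearization is learnable. For binary classes of joint Littlestone dimension at most $d\ge6$, with $m\ge2$ and large $T$, the worst-case regret is $\Theta(\sqrt{mdT\log T})$. The logarithm does not occur with one objective. The PAC result rests on a partite Sauer–Shelah lemma, which we prove with a linear form of Plünnecke's inequality. In contrast, for convex decision sets with sign-symmetric gradient constraints, sublinear Pareto regret is possible only if some fixed linearization has sublinear regret.

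Section A discusses earlier work. Section B defines the learning problems. Section C introduces the dimensions and two combinatorial lemmas, and Section D gives the algorithms. Section E states the main results, their tightness, and the comparison with linearization. Sections F to I contain the proofs. Throughout, $c$ and $C$ are positive absolute constants.

## A Related Work

Three lines of work are relevant: multi-objective online learning, characterizations of learnability, and shattering lemmas.

### A.1 Multi-Objective Online Learning

Jiang et al. [9] measure regret by the Pareto suboptimality gap (PSG) of the learner's cumulative loss vector. The supplement [3] observes that optimizing one objective or one fixed linearization already controls this regret. It suggests that linearization may be suboptimal, obtains bounds of the same order as linearization, and leaves a finer comparison open [3, Appendices C and E.2]. The adversarial bandit bounds of [19, 7] also pass through a single scalar problem.

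We ask whether such a scalar problem must exist, and our answer has two parts. First, it must exist in convex optimization with sign-symmetric gradient constraints. Second, it need not exist for non-convex classes of multi-task predictors, where we identify the condition that replaces it.

### A.2 Characterizations of Learnability

With one objective, learnability is characterized by the Littlestone and VC dimensions and their scale-sensitive versions [12, 4, 14, 1]. The optimal regret for a binary class of Littlestone dimension $d\le T$ is $\Theta(\sqrt{dT})$ [2].

Two works are closest to ours. Raman, Subedi and Tewari [15] show that a multioutput class is learnable, under a broad family of scalar losses, exactly when every coordinate is learnable. Súkeník and Lampert [18] prove Pareto excess bounds from uniform convergence in every objective. Our results differ in two respects. First, they give a necessary and sufficient condition for the Pareto criterion. Second, they cover classes for which uniform convergence fails in every coordinate.

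We borrow several techniques. Experts indexed by correction times come from [4], and their real-valued form from [14]. Trees that count two kinds of error appear in [20]. Building candidate lists from unlabeled data is the strategy of [8].

### A.3 Shattering Lemmas

Our counting lemma starts from the polynomial proof of the Sauer–Shelah lemma [17]. We combine it with Petridis's proof of Plünnecke's inequality [13], in a linear form of the kind studied in [11]. The passage to packing numbers uses Dudley's sampling argument [6].

Keller and Smorodinsky [10] bound colorful shattering parameters in terms of the ordinary VC dimension. Our lemma has a different hypothesis: it limits only those shattered sets that are large in every block.

## B The Definition of Pareto Learnability

Let $\mathcal Z$ be a countable instance space, and let $\mathcal H$ be a nonempty class of maps $h=(h_1,\dots,h_m):\mathcal Z\to[0,1]^m$. A *loss vector* $\ell=(\ell^1,\dots,\ell^m)$ consists of convex 1-Lipschitz functions $[0,1]\to[0,1]$. The zero loss is allowed and models a missing label. The losses $y$ and $1-y$ are said to have *slope* $+1$ and $-1$.

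**Online model.** In round $t\le T$, the learner sees $z_t$, predicts $\hat y_t\in[0,1]^m$, and then sees $\ell_t$. Learners are deterministic, which covers randomized classifiers scored by expected loss. The regret vector against $h$ is
$$\rho_i(h)=\sum_{t=1}^T\big(\ell_t^i(\hat y_t^i)-\ell_t^i(h_i(z_t))\big),\qquad i\in[m].$$
The *Pareto regret* is $[\sup_h\min_i\rho_i(h)]_+$. This is the sequence-wise PSG of [3, Proposition C.1] with comparator set $\mathcal H$. We write $\mathcal R_T(\mathcal H)$ for its minimax value.

**PAC model.** The learner receives independent examples $(z,\ell)$ from an unknown distribution and returns $f:\mathcal Z\to[0,1]^m$. Here
$$\rho_i(h)=\mathbb E\,\ell^i(f_i(z))-\mathbb E\,\ell^i(h_i(z)).$$
An *$(\epsilon,\delta)$-Pareto learner* ensures $\sup_h\min_i\rho_i(h)\le\epsilon$ with probability at least $1-\delta$ under every distribution.

**Definition B.1.** A *criterion* is a continuous, coordinatewise nondecreasing, positively homogeneous function $\Psi:\mathbb R^m\to\mathbb R$.

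- The class is *online $\Psi$-learnable* if $\sup_h\Psi(\rho(h))\le o(T)$ can be guaranteed.
- It is *PAC $\Psi$-learnable* if, for all $\epsilon,\delta>0$, some distribution-free sample size ensures $\sup_h\Psi(\rho(h))\le\epsilon$ with probability at least $1-\delta$.

Pareto learning is the case $\Psi=\min$. Linearization is $\Psi(\rho)=\lambda^\top\rho$, with $\lambda$ in the probability simplex $\mathcal S_m$. Taking the $k$-th smallest coordinate requires the learner to match each hypothesis on at least $k$ tasks.

## C The Joint Dimensions

Fix a scale $\gamma>0$. A *query of task $i$* is a triple $(z,i,\theta)$ with $\theta\in[0,1]$. A hypothesis answers $+$ if $h_i(z)\ge\theta+\gamma$, and $-$ if $h_i(z)\le\theta-\gamma$.

A set of queries is *shattered* if every pattern of answers is realized by some hypothesis. A *tree* is a finite binary tree in which each internal node has a query, a $+$ child and a $-$ child. It is shattered if the answers along each root-to-leaf path are realized by some hypothesis.

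**Definition C.1.** A *coalition* is a nonempty set $I\subseteq[m]$.

- $\mathrm{Ldim}_\gamma(I)$ is the supremum of those $k$ for which $\mathcal H$ shatters a tree whose every path has at least $k$ queries of each task in $I$.
- $\mathrm{VCdim}_\gamma(I)$ is the supremum of those $k$ for which $\mathcal H$ shatters a set with $k$ queries of each task in $I$.

The coalition is *online-hard* if $\mathrm{Ldim}_\gamma(I)=\infty$ for some $\gamma>0$, and *PAC-hard* if $\mathrm{VCdim}_\gamma(I)=\infty$ for some $\gamma>0$.

We omit $I$ when $I=[m]$. For binary classes, the dimensions do not depend on $\gamma\in(0,1/2]$, and we omit $\gamma$ too.

***Remark.*** Nonempty subsets of hard coalitions are hard, and there is no other constraint. Given a family $\Sigma$ with this closure property and an infinite $\mathcal Z$, take all binary $h$ whose set of nonzero tasks is empty or belongs to $\Sigma$. Members of $\Sigma$ are hard. Every other coalition has dimension zero, as one sees by following $+$ answers. In particular, every single task can be hard while $\mathrm{Ldim}=0$.

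The next lemma takes the place of the Sauer–Shelah lemma.

**Lemma C.2 (Partite Sauer–Shelah lemma).** *Let $X_1,\dots,X_m$ be disjoint blocks of at most $n$ coordinates each. Let $\mathcal M$ be a family of sign vectors on their union, any two of which differ in every block. Suppose that $\mathcal M$ shatters no set having more than $d$ coordinates in every block. Then, with $a=d+\lceil2\log_2(2m)\rceil$,*
$$|\mathcal M|\le m^2\Big(\sum_{j\le a}\binom nj\Big)^{2m}.$$

The exponent is optimal up to a constant when $d\ge\ln (2m)$. To see this, repeat the indicator of each set of size less than $m(d+1)$ in all $m$ blocks.

Write $\|\cdot\|_\nu$ for the $L_1(\nu)$ norm, and $\|\cdot\|_U$ when $\nu$ is the empirical measure of a sample $U$.

**Lemma C.3 (Joint packing).** *Let $\alpha\in(0,1/2]$, $\gamma=c\alpha/(m\ln(m/\alpha))$ and $d=\mathrm{VCdim}_\gamma<\infty$. Let $\nu$ be a probability measure on $\mathcal Z$. Suppose that distinct members of $\mathcal M\subseteq\mathcal H$ satisfy $\|h_i-h_i'\|_\nu>\alpha$ for every $i$. Then*
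$$|\mathcal M|\le N_\alpha:=\exp\big(Cm(d+\ln(2m))\ln(m/\alpha)\big).$$

If $\mathcal M$ is maximal with this property, each $h\in\mathcal H$ is $\alpha$-close to a member of $\mathcal M$ in at least one task. That task depends on both $h$ and $\nu$.

## D The Algorithms

Both algorithms build a finite list of predictors for each task, so that every hypothesis is approximated in some task. We make no claim of computational efficiency.

### D.1 The Online Algorithm

For $r\in\mathbb Z_{\ge0}^m$, call $G\subseteq\mathcal H$ *$r$-rich* if it shatters a tree whose every path has at least $r_i$ queries of task $i$, for all $i$. The empty class is never rich, and every nonempty class is $0$-rich. Let $d=\mathrm{Ldim}_\gamma$.

**Algorithm 1** Expert with advice $a\in\{-1,0,1\}^{T\times m}$

1. Set $G=\mathcal H$ and $r=(d+1,\dots,d+1)$.
2. On receiving $z_t$, do the following for $i=1,\dots,m$.
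   - If $r_i=0$, predict $0$ and go to the next task.
   - Otherwise predict
   $$p=\sup\Big(\{0\}\cup\big\{\theta\in[0,1]:\{h\in G:h_i(z_t)\ge\theta\}\text{ is }(r-e_i)\text{-rich}\big\}\Big).$$
   - If $a_{t,i}\ne0$, set $G\leftarrow\{h\in G:a_{t,i}(h_i(z_t)-p)\ge3\gamma\}$ and $r\leftarrow r-e_i$.

The learner runs every expert whose advice has at most $m(d+1)$ nonzero entries. It combines them by exponentially weighted averaging, separately for each task.

### D.2 The PAC Algorithm

Put
$$\alpha=\frac{\epsilon}{168},\qquad k=\Big\lceil\frac{\ln N_\alpha+\ln(4m^2/\alpha)+8m}{\alpha}\Big\rceil,\qquad R=\lceil4m\ln(1/\alpha)\rceil.$$
For each $U\in\mathcal Z^{2k}$, fix an ordered maximal family $\mathcal L(U)$ as in Lemma C.3, depending only on the empirical measure of $U$.

Without uniform convergence, members of $\mathcal L(U)$ need not generalize. We therefore recompute the family with the test point included.

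**Algorithm 2** One trial

1. Draw independent unlabeled samples $S,W^0\in\mathcal Z^k$ and $W^1,\dots,W^R\in\mathcal Z^{k-1}$.
2. For each $g\in\mathcal L(S,W^0)$ and each task $i$, output the candidate $f_{g,i}$ whose value at $z$ is computed as follows.
   - Find the first $r\in[R]$ for which some $u\in\mathcal L(S,z,W^r)$ has $\|u_i-g_i\|_S\le4\alpha$.
   - Return $u_i(z)$ for the first such $u$. If no such $r$ exists, return $0$.

The learner pools the candidates of $\lceil8m\ln(2m/\delta)\rceil$ independent trials. For each task, it selects the candidate of least empirical loss on fresh examples.

## E Theoretical Analysis

### E.1 The Characterization

**Theorem E.1.** *In the setting of Section B, let $\Psi$ be a criterion.*

1. *$\mathcal H$ is online $\Psi$-learnable if and only if $\Psi(\mathbf 1_I)=0$ for every online-hard coalition $I$.*
2. *$\mathcal H$ is PAC $\Psi$-learnable if and only if $\Psi(\mathbf 1_I)=0$ for every PAC-hard coalition $I$.*

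*In each model, one learner that does not depend on $\Psi$ works for all learnable criteria. In particular, $\mathcal H$ is online Pareto learnable exactly when $\mathrm{Ldim}_\gamma<\infty$ for all $\gamma>0$, and PAC Pareto learnable exactly when $\mathrm{VCdim}_\gamma<\infty$ for all $\gamma>0$.*

For example, every hypothesis can be matched on at least $k$ tasks if and only if no hard coalition has more than $m-k$ members.

### E.2 Regret and Sample Bounds

**Theorem E.2.** *Let $d=\mathrm{Ldim}_\gamma$. If $d<T$, then*
$$\mathcal R_T(\mathcal H)\le3\gamma T+d+\sqrt{\frac{m(d+1)T}{2}\ln\frac{2eT}{d+1}}.$$
*For every positive integer $k\le\min\{d,T/m\}$, we have $\mathcal R_T(\mathcal H)\ge\frac\gamma2\sqrt{kT/m}$.*

For binary classes, let $\gamma\to0$ in the upper bound and take $\gamma=1/2$ in the lower bound. Each fixed binary class thus has Pareto regret $O(\sqrt{T\log T})$ or $\Omega(T)$.

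**Theorem E.3.** *(i) Let $\epsilon,\delta\in(0,1/2]$, $\gamma=c\epsilon/(m\ln(m/\epsilon))$ and $d=\mathrm{VCdim}_\gamma<\infty$. Put $\Lambda=m(d+\ln(2m))\ln(m/\epsilon)$. There is an $(\epsilon,\delta)$-Pareto learner that uses*
$$O\Big(\frac{\Lambda+\ln(1/\delta)}{\epsilon^2}\Big)\text{ examples and }O\Big(\frac{m^2\Lambda\ln(1/\epsilon)\ln(m/\delta)}{\epsilon}\Big)\text{ further unlabeled instances.}$$

*(ii) For any $\gamma>0$, suppose that the integer $k\le\mathrm{VCdim}_\gamma$ satisfies $\gamma^2k\ge128\ln(2m)$, and let $\epsilon\le\gamma/(2m)$. Every $(\epsilon,1/4)$-Pareto learner needs more than $\gamma^4k/(512m^2\epsilon^2)$ examples.*

### E.3 The Tightness of the Bounds

With one binary task, logarithmic factors of this kind can be removed. With two or more tasks they cannot.

**Theorem E.4.** *Let $m\ge2$ and $d\ge6$ be integers.*

1. *There is a binary class with $\mathrm{Ldim}\le d$ and $\mathcal R_T\ge c\sqrt{mdT\ln T}$ for all $T\ge(Cmd)^8$.*
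2. *There is a binary class with $\mathrm{VCdim}\le d$ for which, for all $\epsilon\le(Cmd)^{-2}$, every $(\epsilon,1/4)$-Pareto learner needs $c\,md\ln(1/\epsilon)/\epsilon^2$ examples. This holds even if the instance distribution is known.*

*In both classes, every single task is hard in both models.*

Part 1 matches Theorem E.2. Part 2 matches the number of labeled examples in Theorem E.3 when $d\ge\ln m$.

### E.4 The Comparison with Linearization

By Theorem E.1, a fixed linearization is learnable exactly when every task of positive weight is learnable. Choosing the weights in hindsight still requires one learnable task.

**Proposition E.5.** *If every single task is online-hard, then every learner has worst-case $\min_{\lambda\in\mathcal S_m}\sup_h\lambda^\top\rho(h)=\Omega(T)$.*

Thus the class in Theorem E.4(1) has Pareto regret $\Theta(\sqrt{T\log T})$, while its best linearized regret is linear.

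***Remark.*** That class also cannot be split as $\bigcup_i\mathcal H_i$ with task $i$ of $\mathcal H_i$ having finite Littlestone dimension. By [2], such a split would give regret $O(\sqrt T)$ on the binary losses used in our lower bound. The task on which a hypothesis is matched has to depend on the data.

We next consider the convex setting of [9], where one decision serves all objectives. Let $\mathcal X\ni0$ be a compact convex subset of a locally convex space. Let $\mathcal J$ be a nonempty set of continuous linear maps sending $\mathcal X$ into $[-1,1]^m$. The learner plays $x_t\in\mathcal X$, suffers $F_t(x_t)\in\mathbb R^m$, and sees a subgradient map $J_t\in\mathcal J$. This means that $F_t(u)\ge F_t(x_t)+J_t(u-x_t)$ for all $u\in\mathcal X$. The comparator set is $\mathcal X$.

**Theorem E.6.** *If $\mathcal J=-\mathcal J$, then Pareto regret $o(T)$ is achievable if and only if regret $o(T)$ is achievable for the losses $\lambda^\top F_t$, for some fixed $\lambda\in\mathcal S_m$.*

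***Remark (symmetry is needed).*** Let $\mathcal X=\{(y,a):0\le y_{i,n}\le a_i\le1,\ i\in\{1,2\},\ n\in\mathbb N\}$. Let $\mathcal J$ consist of the maps $\frac12(a_2\pm y_{1,n},0)$ and $\frac12(0,a_1\pm y_{2,n})$. Playing $0$ has zero Pareto regret, because a comparator cannot gain in the coordinate with the smaller $a_i$. Fresh indices $n$ with random signs force linear regret for any fixed $\lambda$.

***Remark (separate predictions are needed).*** Theorem E.1 fails for learners restricted to mixtures of hypotheses. On $\mathbb N\cup\{\star\}$, take all binary $(h_1,h_2)$ in which one task is identically zero and the other equals $1$ at $\star$. Then $\mathrm{Ldim}=0$.

Present $\star$ for $\tau=\lfloor T/5\rfloor$ rounds with slope $+1$ in both tasks. A mixture pays at least $\tau/2$ in one task, say task 2. Then present fresh points with adversarial labels in task 1. Some hypothesis with $h_2\equiv0$ has $\rho_1\ge(T-\tau)/2-\tau$ and $\rho_2\ge\tau/2$. We do not characterize learnability under this restriction.

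## F Proofs of Lemmas C.2 and C.3 (The Combinatorial Bounds)

### F.1 Proof of Lemma C.2

For subspaces $Y,W$ of the real functions on a finite set, let $YW$ be the span of the pointwise products.

**Lemma F.1 (after [13]).** *Suppose that $\dim(YW)=K\dim Y$, and that $\dim(Y'W)\ge K\dim Y'$ for all subspaces $Y'\subseteq Y$. Then $\dim(YW^r)\le K^r\dim Y$ for all $r\ge0$.*

*Proof.* It suffices to show $\dim(YWB)\le K\dim(YB)$ for every subspace $B$. This is trivial for $B=0$. Add one function $b$ to $B$, and put $Y'=\{y\in Y:yb\in YB\}$. Then $\dim(YB)$ grows by exactly $\dim Y-\dim Y'$. Since $Y'Wb\subseteq YWB$, the quantity $\dim(YWB)$ grows by at most
$$\dim(YW)-\dim(Y'W)\le K(\dim Y-\dim Y').$$
Induction on $\dim B$ completes the proof. ■

*Proof of Lemma C.2.* Put $N=|\mathcal M|$, $s=a-d$ and $Q=(\sum_{j\le a}\binom nj)^m$. For a set $S$ of coordinates, let $\chi_S(v)=\prod_{x\in S}v_x$.

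Fix a nonempty $\mathcal A\subseteq\mathcal M$. Let $V(\mathcal A)\subseteq\mathbb R^{\mathcal A}$ be spanned by the $\chi_S$ with $|S\cap X_j|\le a$ for all $j$. Its dimension is at most $Q$. Writing $\operatorname{supp}Y$ for the union of the supports of the members of $Y$, we claim that some nonzero subspace $Y\subseteq V(\mathcal A)$ satisfies
$$|\operatorname{supp}Y|\le m\sqrt N\,\dim Y.\tag{1}$$

Suppose that $S$ is not shattered by $\mathcal A$, with missing pattern $\sigma$. Then $\prod_{x\in S}(1+\sigma_xv_x)$ vanishes on $\mathcal A$, so $\chi_S$ is a combination of monomials on proper subsets of $S$. By induction, every $\chi_S$ is a combination of monomials on shattered subsets of $S$.

Let $V_i\subseteq V(\mathcal A)$ be spanned by those generating monomials that also satisfy $|S\cap X_i|\le d$. The reduction just described gives $V(\mathcal A)=\sum_iV_i$. Fix $i$ with $\dim V(\mathcal A)\le m\dim V_i$.

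Let $W$ be spanned by the $\chi_S$ with $S\subseteq X_i$ and $|S|\le s$. Then $V_iW\subseteq V(\mathcal A)$. Choose a nonzero $Y\subseteq V_i$ minimizing $K=\dim(YW)/\dim Y$. We have $K\le m$, and Lemma F.1 applies.

Block $i$ separates the members of $\mathcal A$, so its monomials span $\mathbb R^{\mathcal A}$. Shattered sets have size at most $\log_2N$, so the monomials of at most that degree already span. Hence $W^r=\mathbb R^{\mathcal A}$ for $r=\lceil(\log_2N)/s\rceil$, and $YW^r$ consists of all functions supported on $\operatorname{supp}Y$. Therefore
$$|\operatorname{supp}Y|\le m^r\dim Y\le mN^{(\log_2m)/s}\dim Y\le m\sqrt N\,\dim Y,$$
which is (1).

Now start with $\mathcal A=\mathcal M$, and repeatedly delete $\operatorname{supp}Y$ until nothing remains. Restriction maps $V(\mathcal A)$ onto $V(\mathcal A\setminus\operatorname{supp}Y)$ and sends $Y$ to zero. The dimensions of the successive spaces $Y$ therefore sum to at most $Q$. Summing (1) gives $N\le m\sqrt N\,Q$. ■

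### F.2 Proof of Lemma C.3

*Proof.* We may assume that $N=|\mathcal M|$ is finite and exceeds $m$. Put $n=\lceil24\ln N/\alpha\rceil\le25\ln N/\alpha$. Draw $n$ independent pairs $(z_j,\theta_j)$ from $\nu\times\mathrm{Unif}[0,1]$. Encode $h$ by the signs of $h_i(z_j)-\theta_j$, with one block for each task.

Two distinct members differ at a given coordinate with probability greater than $\alpha$. By Chernoff's bound, they differ at fewer than $\alpha n/2$ coordinates of a given block with probability at most $N^{-3}$. So with probability greater than $1/2$, this happens for no pair and no block.

Let $B(h)=\{(i,j):|h_i(z_j)-\theta_j|<\gamma\}$. Its expected size is at most $2\gamma mn$. With probability at least $1/2$, the average of $|B(h)|$ over $\mathcal M$ is at most $4\gamma mn$. Fix a sample with both properties.

At least $N/2$ members have $|B(h)|\le8\gamma mn$. For sufficiently small $c$,
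$$8\gamma mn<\alpha n/2,\qquad\sum_{j\le8\gamma mn}\binom{mn}{j}\le\Big(\frac e{8\gamma}\Big)^{8\gamma mn}\le\sqrt N.$$
Hence at least $\sqrt N/2$ members share the same set $B$ of size at most $8\gamma mn$. After the coordinates in $B$ are deleted, their codes still differ in every block. Any set shattered by these codes is a set of queries shattered at scale $\gamma$, so Lemma C.2 applies.

If $a\ge n$, then $N\le2^a$ and we are done. Otherwise $\sqrt N/2\le m^2(en/a)^{2am}$. With $x=\ln N/(am)$, this gives $x\le2+4\ln(25emx/\alpha)$. It follows that $x\le C\ln(m/\alpha)$. ■

## G Proofs of the Learning Bounds

### G.1 Proof of Theorem E.2

*Upper bound.* We first show that $G$ is never $r$-rich in Algorithm 1. This holds initially by the definition of $d$. After an update with advice $+1$, it holds by the definition of $p$.

Consider advice $-1$, and suppose that $\{h\in G:h_i(z_t)\le p-3\gamma\}$ is $(r-e_i)$-rich. This class is nonempty, so $p>0$. Hence $\{h\in G:h_i(z_t)\ge\theta\}$ is $(r-e_i)$-rich for some $\theta>p-\gamma$. Joining the two trees under the query $(z_t,i,p-2\gamma)$ shows that $G$ was $r$-rich, a contradiction.

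Fix $h$ and the instance sequence. Give the advice $\operatorname{sign}(h_i(z_t)-p)$ whenever $r_i>0$ and $|h_i(z_t)-p|\ge3\gamma$, and give $0$ otherwise. This advice has at most $m(d+1)$ nonzero entries, and $h$ stays in $G$. Since $G$ is nonempty and not $r$-rich, some $r_i$ is positive at the end. In that task, the expert is within $3\gamma$ of $h_i$ in all but $d$ rounds. Its loss exceeds that of $h_i$ by at most $3\gamma T+d$.

The number of experts satisfies
$$N=\sum_{j\le m(d+1)}\binom{mT}{j}2^j\le\Big(\frac{2eT}{d+1}\Big)^{m(d+1)}.$$
For convex losses in $[0,1]$, exponentially weighted averaging has regret at most $\sqrt{(T/2)\ln N}$ against $N$ experts [5, Theorem 2.2]. Adding the two bounds proves the claim.

*Lower bound.* Take a shattered tree with at least $k$ queries of each task on each path. Working from the root, replace a node by one of its subtrees whenever its task has already been kept $k$ times. Each path now has exactly $k$ queries of each task.

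At a node $(z,i,\theta)$, present $z$ for $n=\lfloor T/(mk)\rfloor$ rounds. Use slopes $s_t$ in task $i$ and zero loss in the other tasks. For uniform random slopes, $\mathbb E|\sum_ts_t|\ge\sqrt{n/2}$ by Khintchine's inequality, and $\sum_ts_t(\hat y_t^i-\theta)$ has mean zero. So some choice of slopes gives
$$\sum_ts_t(\hat y_t^i-\theta)+\gamma\Big|\sum_ts_t\Big|\ge\gamma\sqrt{n/2}.$$
Use these slopes. Move to the $-$ child if $\sum_ts_t\ge0$, and to the $+$ child otherwise. Use zero losses in any rounds left at the end. A hypothesis realizing the final path has $\rho_i\ge k\gamma\sqrt{n/2}\ge\frac\gamma2\sqrt{kT/m}$ for every $i$. ■

### G.2 Proof of Theorem E.3(i)

Let $\mu$ be the instance distribution.

**Lemma G.1.** *For each $h\in\mathcal H$ there is a task $i$, depending only on $h$ and $\mu$, such that one trial outputs a candidate with $\|f_{g,i}-h_i\|_\mu\le84\alpha$ with probability at least $1/(8m)$.*

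*Proof.* Draw $S,W\sim\mu^k$ independently. By maximality of $\mathcal L$, there is a task $i$ for which the event
$$E=\{\exists u\in\mathcal L(S,W):\|u_i-h_i\|_{(S,W)}\le\alpha\}$$
has probability at least $1/m$. Fix this task and drop its subscript. Define
$$B=\{\exists u\in\mathcal L(S,W):\|u-h\|_S\le6\alpha,\ \|u-h\|_W>18\alpha\}.$$

*Step 1: $B$ is rare.* Swap the $j$-th points of $S$ and $W$ at random, independently for each $j$. This leaves $\mathcal L(S,W)$ unchanged. For a fixed $u$, let $A$ be the sum of $|u-h|$ over all $2k$ points. If $u$ witnesses $B$, then $A>18\alpha k$, and the sum over $W$ exceeds the sum over $S$ by at least $A/2$. Hoeffding's inequality bounds the probability of this by $e^{-A/8}$. Hence $\Pr(B)\le N_\alpha e^{-2\alpha k}\le\alpha/(4m^2)$.

*Step 2: a good first sample.* Call $S$ *good* if $\Pr(E\mid S)\ge1/(2m)$ and $\Pr(B\mid S)\le\alpha/m$. The probability that $S$ is good and $(S,W^0)\in E$ is at least
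$$\frac1m-\frac1{2m}-\frac1{4m}=\frac1{4m}.$$
Condition on such a pair, and choose $g\in\mathcal L(S,W^0)$ with $\|g-h\|_S\le2\alpha$.

Call $W$ *successful* if some $u\in\mathcal L(S,W)$ has $\|u-g\|_S\le4\alpha$. Let $\xi(W)$ indicate success, and let $u^W$ be the first such $u$. Both are symmetric in the points of $W$. The event $E$ implies success, so $p:=\mathbb E\xi\ge1/(2m)$. Put
$$p(z)=\mathbb E[\xi\mid W_1=z],\qquad e(z)=\mathbb E\big[\xi\,|u^W(z)-h(z)|\ \big|\ W_1=z\big].$$
On success, $\|u^W-h\|_S\le6\alpha$. Symmetry therefore gives
$$\mathbb E_\mu e(z)=\mathbb E\big[\xi\,\|u^W-h\|_W\big]\le18\alpha p+\alpha/m\le20\alpha p.$$

*Step 3: one point has little influence.* The variables $p(W_j)-p$, for $j\le k$, are the projections of $\xi-p$ onto mutually orthogonal subspaces of $L_2$. Bessel's inequality gives $k\operatorname{Var}p(z)\le p$. By Chebyshev's inequality,
$$\mu\{z:p(z)<p/2\}\le\frac4{kp}\le\alpha.$$

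For any other $z$, the samples $(z,W^r)$ are independent attempts, each succeeding with probability $p(z)$. Thus
$$\mathbb E|f_g(z)-h(z)|\le\sum_{r\ge1}(1-p(z))^{r-1}e(z)+(1-p(z))^R\le\frac{2e(z)}p+\alpha.$$
Integrating gives $\mathbb E\|f_g-h\|_\mu\le42\alpha$. By Markov's inequality, the norm is at most $84\alpha$ with conditional probability at least $1/2$. ■

*Proof of Theorem E.3(i).* Let $Y_i$ be the least expected loss among one trial's candidates for task $i$. Let $y_i$ be the least number with $\Pr(Y_i\le y_i)\ge1/(8m)$. By Lemma G.1 and the Lipschitz property, every $h$ has a task $i$ with
$$y_i\le\mathbb E\,\ell^i(h_i(z))+\epsilon/2.$$

With probability at least $1-\delta/2$, the pooled trials contain, for every $i$, a candidate of expected loss at most $y_i$. This event does not depend on $h$. By Hoeffding's inequality and a union bound over the candidates, $O((\Lambda+\ln(1/\delta))/\epsilon^2)$ examples make each selection $\epsilon/2$-optimal, with total failure probability at most $\delta/2$. Finally, each trial uses at most $(R+2)k$ instances, and $k=O(\Lambda/\epsilon)$. ■

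### G.3 Proof of Theorem E.3(ii)

**Lemma G.2.** *Let $\sigma$ be a uniform sign vector, and let $Q_1,\dots,Q_m$ be fixed sets of $k$ of its coordinates. Let $v=(v^1,\dots,v^m)$ be random, with $v^i\in[-1,1]^{Q_i}$ and mutual information $I(\sigma;v)\le B$. Suppose that $\gamma^2k\ge128\max\{B,\ln(2m)\}$. Then, with probability at least $3/4$,*
$$\sum_{x\in Q_i}\sigma_xv_x^i>-\gamma k/2\quad\text{for all }i.$$

*Proof.* If $v$ and $\sigma$ were independent, Hoeffding's inequality would bound the failure probability by $me^{-\gamma^2k/8}\le e^{-\gamma^2k/16}$. Let $p$ be the true failure probability. Data processing for relative entropy gives $B\ge p\gamma^2k/16-\ln2$, so $p\le1/4$. ■

*Proof of Theorem E.3(ii).* Take a shattered set consisting of a set $Q_i$ of $k$ queries for each task $i$. Draw $\sigma$ uniformly and put $\beta=2m\epsilon/\gamma$. An example picks a uniform query $x=(z_x,i,\theta_x)$ and gives task $i$ a random slope of mean $\beta\sigma_x$. The other losses are zero.

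Each example has relative entropy at most $\beta^2$ from the unbiased version. So $n$ examples carry information at most $n\beta^2$ about $\sigma$. Let $h$ answer $-\sigma_x$ at every query. Then
$$\rho_i(h)\ge\frac\beta{mk}\Big(\gamma k+\sum_{x\in Q_i}\sigma_x(f_i(z_x)-\theta_x)\Big).$$
If $n\beta^2\le\gamma^2k/128$, Lemma G.2 shows that with probability at least $3/4$, every $\rho_i(h)$ exceeds $\beta\gamma/(2m)=\epsilon$. Averaging over $\sigma$ gives a distribution on which the learner fails. ■

### G.4 Proof of Theorem E.1

*Necessity.* Let $I$ be hard at scale $\gamma$. Apply the lower-bound construction to the tasks in $I$, with zero losses elsewhere.

Online, it forces $\rho(h)\ge\frac\gamma2\lfloor T/|I|\rfloor\mathbf 1_I$ for some $h$. In the PAC model, take $\beta=1$ and $k$ large. For any sample size, this forces $\rho(h)\ge\frac\gamma{2|I|}\mathbf 1_I$ with probability at least $3/4$. By monotonicity and homogeneity, learnability requires $\Psi(\mathbf 1_I)=0$.

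*Sufficiency.* Fix $\epsilon>0$. For each task, pool the zero predictor with the experts of all non-hard coalitions containing that task, built at scale $\epsilon/4$. The pool has size polynomial in $T$. By Section G.1, for large $T$, every $h$ and every non-hard $I$ admit some $i\in I$ with $\rho_i(h)\le\epsilon T$.

It follows that $I(h)=\{i:\rho_i(h)>\epsilon T\}$ is empty or hard. Therefore
$$\frac{\Psi(\rho(h))}T\le\max_{I\text{ hard or empty}}\Psi(\mathbf 1_I+\epsilon\mathbf 1).$$
The right side tends to zero with $\epsilon$, so it suffices to let $\epsilon$ decrease slowly with $T$.

In the PAC model, pool the candidates of all non-hard coalitions, take a union bound over these coalitions, and argue identically. Neither learner uses $\Psi$. ■

## H Proof of Theorem E.4 (The Logarithm Is Necessary)

### H.1 The Construction

Divide the tasks into two types, each containing at least $\lfloor m/2\rfloor$ tasks. Every hypothesis will give the same output on all tasks of one type. Put
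$$b=\Big\lfloor\frac{\lfloor m/2\rfloor d-4}{2}\Big\rfloor,\qquad\text{so that}\quad md/36\le b\le md.$$
For each integer $q\ge Cmd$, put $M=q^8$ and $\kappa=\lfloor b\log_2q\rfloor$. For large $C$, we have $\kappa\ge512\ln(2m)$.

We need regions $\Gamma_j\subseteq[M]$, indexed by $j\in\{0,1\}^\kappa$, with two properties:

- every region has at least $M/(2q)$ points;
- any $2b$ distinct points lie together in at most 16 regions.

Include each point in each region independently with probability $1/q$. The first property fails with probability at most $q^be^{-q^7/8}$. The second fails with probability at most $M^{2b}q^{17b}q^{-34b}=q^{-b}$. So such regions exist.

Component $q$ has one hypothesis for each pair $(j,A)$ with $A\subseteq\Gamma_j$. On an instance $x\in[M]$, its type-2 output is $\mathbf 1[x\in A]$. Its type-1 outputs depend on the model.

- **PAC class.** On a separate instance $e\in[\kappa]$, the type-1 output is $j_e$.
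- **Online class.** On an instance $(K,e)$ with $K\subseteq[M]$ and $e\in[\kappa]$, the type-1 output is $j_e\cdot\mathbf 1[A=K\cap\Gamma_j]$.

All other outputs are zero. Each class is the union of its components, placed on disjoint instance sets. Every single task is hard: type 2 shatters $\Gamma_j$, and type 1 shatters the instances $e$, or $(\varnothing,e)$.

### H.2 The Dimensions

In the PAC class, answering $+$ to $2b$ distinct type-2 queries fixes the component and leaves at most 16 values of $j$. So a shattered set with $2b$ type-2 queries has at most four type-1 queries.

In the online class, suppose that every path of a shattered tree has more than $2b+4$ queries of each type. Follow $+$ edges until the path first has at least one type-1 query and at least $2b$ type-2 queries. At this point one of the two counts is at most $2b$.

The type-2 instances on a path are distinct, so at most 16 values of $j$ remain. The type-1 answer determines $A$ from $j$. The remaining subtree thus has at most 16 leaves, and so has a leaf within depth four. This contradicts the assumption.

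In both cases, the joint dimension is at most $(2b+4)/\lfloor m/2\rfloor\le d$.

### H.3 The Online Lower Bound

Choose the largest $q$ with $q^8\le T/2$. Then $T\le4q^8$.

First present $x=1,\dots,M$. Give all type-2 tasks a common uniform slope $s_x$, and give type 1 zero loss. Put $K=\{x:s_x=-1\}$. Against $h^j=(j,K\cap\Gamma_j)$, a type-2 task has
$$\rho_i(h^j)=\sum_xs_x\hat y_x^i+|K\cap\Gamma_j|.$$
Except with probability $q^be^{-q^7/16}$, all $j$ satisfy $|K\cap\Gamma_j|\ge M/(8q)$. By Azuma's inequality, except with probability $me^{-q^6/512}$, all the learner's sums are at least $-M/(16q)$. Fix slopes with both properties. Every $h^j$ now has type-2 regret at least $q^7/16$.

Next present each instance $(K,e)$ for $n=\lfloor T/(2\kappa)\rfloor$ rounds. Give all type-1 tasks common uniform slopes, and use zero losses otherwise. Let $S_e$ be the sum of the slopes at $(K,e)$, and choose $j_e=\mathbf 1[S_e<0]$. A type-1 task has
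$$\rho_i(h^j)=\sum_ts_t\hat y_t^i+\sum_e(-S_e)_+.$$
The second sum has expectation at least $\frac\kappa2\sqrt{n/2}\ge\sqrt{\kappa T/32}$. The first is a martingale with at most $T/2$ increments bounded by one, so its minimum over $i$ has expectation at least $-\sqrt{T\ln m}$.

Some slopes therefore make every type-1 regret at least $\sqrt{\kappa T/128}$. This number is less than $q^7/16$, and $\kappa\ge c\,md\ln T$. ■

### H.4 The PAC Lower Bound

Take $q=\lfloor\epsilon^{-1/2}\rfloor$ and $\beta=8\epsilon$. Draw independent uniform signs $\tau\in\{\pm1\}^\kappa$ and $\sigma\in\{\pm1\}^M$. An example is one of the following, each with probability $1/2$, and all unmentioned losses are zero:

- a uniform $e$, with a common random slope of mean $\beta\tau_e$ in the type-1 tasks;
- a uniform $x$, with slope $\sigma_x$ in the type-2 tasks.

The instance distribution does not depend on the signs. Take the comparator with $j_e=\mathbf 1[\tau_e=-1]$ and $A=\{x\in\Gamma_j:\sigma_x=-1\}$. For tasks of types 1 and 2 respectively,
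$$\rho_i=\frac\beta{2\kappa}\Big(\frac\kappa2+\sum_e\tau_e\big(f_i(e)-\tfrac12\big)\Big),\qquad\rho_i=\frac1{2M}\Big(|A|+\sum_x\sigma_xf_i(x)\Big).$$

Suppose that $n\le\kappa/(2^{15}\epsilon^2)$. Apply Lemma G.2 to $\tau$ with $\gamma=1/2$ and $B=n\beta^2$. With probability at least $3/4$, every type-1 coordinate exceeds $\beta/8=\epsilon$.

Apply the lemma to $\sigma$ with $\gamma=1/(8q)$ and $B=n$, which is allowed because $n\le q^6/2^{13}$. With probability at least $3/4$, every type-2 sum exceeds $-M/(16q)$. Also $|A|\ge M/(8q)$, except with probability $e^{-q^7/16}$. On these two events, every type-2 coordinate exceeds $1/(32q)>\epsilon$.

The learner therefore fails with probability greater than $1/4$ for some fixed signs. Since $\kappa\ge c\,md\ln(1/\epsilon)$, the bound follows. ■

## I Proofs of the Comparison with Linearization

### I.1 Proof of Proposition E.5

*Proof.* Choose a scale $\gamma$ at which every single task has infinite dimension, and put $k=\lfloor T/m\rfloor$. In block $i$ of $k$ rounds, descend a shattered depth-$k$ tree of task $i$. Use uniform slopes $s_t$ in that task and zero losses elsewhere, and move to the child $-s_t$. Let $h^{(i)}$ realize the path. Then
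$$\rho_i(h^{(i)})\ge\gamma k+\sum_{t\in\text{block }i}s_t(\hat y_t^i-\theta_t),$$
and for $j\ne i$,
$$\rho_j(h^{(i)})=\sum_{t\in\text{block }j}s_t\hat y_t^j-\sum_{t\in\text{block }j}s_th_j^{(i)}(z_t).$$

Each displayed sum is a martingale with $k$ increments bounded by one. For the last sum, we condition on $h^{(i)}$, which is independent of block $j$. Hence, for some slopes, the absolute values of all these sums total at most $3m^2\sqrt k$.

For any $\lambda$, choose $i$ with $\lambda_i\ge1/m$. Then $\lambda^\top\rho(h^{(i)})\ge\gamma k/m-3m^2\sqrt k$. ■

### I.2 Proof of Theorem E.6

*Proof.* Since $\min_i\rho_i\le\lambda^\top\rho$, one direction is immediate. For the other, let $s_t$ be independent uniform signs and define
$$r_T(\lambda)=\sup\ \mathbb E\sup_{u\in\mathcal X}\sum_{t=1}^Ts_t\lambda^\top J_tu.$$
The outer supremum is over choices of $J_t\in\mathcal J$ depending on $s_1,\dots,s_{t-1}$.

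*Step 1: linearization achieves regret $2r_T(\lambda)$.* This is the sequential symmetrization bound of [14], and we include its short proof. Let $\mathcal G=\{\lambda^\top J:J\in\mathcal J\}$. For continuous linear functionals $G$, define
$$\Phi_0(G)=\sup_{u\in\mathcal X}-G(u),\qquad\Phi_n(G)=\sup_{g\in\mathcal G}\tfrac12\big(\Phi_{n-1}(G+2g)+\Phi_{n-1}(G-2g)\big).$$
By induction, $\Phi_n$ is convex and satisfies $\Phi_n(G)+\min_{\mathcal X}\bar g\le\Phi_n(G-\bar g)$ for every continuous linear $\bar g$.

Let $g,g'$ be independent draws from a finitely supported distribution on $\mathcal G$ with mean $\bar g$. Then
$$\min_{\mathcal X}\bar g+\mathbb E\Phi_{n-1}(G+g)\le\mathbb E\Phi_{n-1}(G+g-g')\le\Phi_n(G).$$
The minimax theorem for a separately continuous, bi-affine payoff on two convex sets, one of them compact [16], now yields $x\in\mathcal X$ with $g(x)+\Phi_{n-1}(G+g)\le\Phi_n(G)$ for all $g\in\mathcal G$. Play this $x$ when $G$ is the sum of past gradients and $n$ rounds remain. Telescoping bounds the regret by $\Phi_T(0)=2r_T(\lambda)$.

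*Step 2: one random block is hard in all coordinates.* The sequence $r_T(\lambda)$ is subadditive, and $r_T/T$ is 1-Lipschitz in $\lambda$ for the $\ell_1$ norm. So $v(\lambda)=\lim_Tr_T(\lambda)/T=\inf_Tr_T(\lambda)/T$ is continuous. If no linearization is learnable, Step 1 and compactness give $\eta:=\min_\lambda v(\lambda)>0$.

Fix $T$. Consider the vectors $\mathbb E[Mu]\in\mathbb R^m$, where $M=\sum_ts_tJ_t$ is as above and $u\in\mathcal X$ depends on all the signs. Their supremum in each direction $\lambda\in\mathcal S_m$ is at least $\eta T$. By the separating hyperplane theorem, some convex combination of them is at least $\eta T/2$ in every coordinate. Choosing among the corresponding strategies at random gives a block $(M,u)$ with $\mathbb E[Mu]\ge(\eta T/2)\mathbf 1$.

*Step 3: average the comparators.* Play $K=\lceil16m/\eta^2\rceil$ independent blocks $(M_k,u_k)$ with the losses $F_t=-s_tJ_t$. These are allowed by symmetry. By convexity, $\bar u=K^{-1}\sum_ku_k$ is a comparator. The regret vector against it is
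$$\sum_tF_t(x_t)+\frac1K\sum_kM_ku_k+\frac1K\sum_l\sum_{k\ne l}M_ku_l.$$

In each coordinate, the first term has $L_2$ norm at most $\sqrt{KT}$. So does the third, because $u_l$ is independent of the other blocks. The second term has mean at least $\eta T/2$ and standard deviation at most $T/\sqrt K$. Hence
$$\mathbb E\min_i\rho_i(\bar u)\ge\frac{\eta T}2-\sqrt m\Big(\frac T{\sqrt K}+2\sqrt{KT}\Big)\ge\frac{\eta T}4-2\sqrt{mKT}.$$
Since $K$ does not depend on $T$, the Pareto regret over $KT$ rounds is linear. ■

# References

[1] Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi, and David Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

[2] Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Symposium on Theory of Computing*, 2021.

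[3] Anonymous. Supplementary materials for multi-objective online learning. Submitted to *NeurIPS*, 2022.

[4] Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

[5] Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

[7] Changkun Guan and Mengfan Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. *arXiv:2609.23092*, 2026.

[8] Max Hopkins, Daniel M. Kane, Shachar Lovett, and Gaurav Mahajan. Realizable learning is all you need. In *Conference on Learning Theory*, 2022.

[9] Jiyan Jiang, Wenpeng Zhang, Shiji Zhou, Lihong Gu, Xiaodong Zeng, and Wenwu Zhu. Multi-objective online learning. In *International Conference on Learning Representations*, 2023.

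[10] Chaya Keller and Shakhar Smorodinsky. A colorful extension of VC-dimension and geometric applications. *arXiv:2607.10496*, 2026.

[11] Cédric Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica*, 2014.

[12] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[13] Giorgis Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 2012.

[14] Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

[15] Vinod Raman, Unique Subedi, and Ambuj Tewari. A characterization of multioutput learnability. *Journal of Machine Learning Research*, 2024.

[16] Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[17] Roman Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.

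[18] Peter Súkeník and Christoph H. Lampert. Generalization in multi-objective machine learning. *arXiv:2208.13499*, 2022.

[19] Mengfan Xu and Diego Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *International Conference on Machine Learning*, 2023.

[20] Chicheng Zhang and Kamalika Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *Conference on Learning Theory*, 2016.
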